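\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand\dd{\mathrm{d}}
\renewcommand\epsilon{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title[Monge solutions along the Nenna--Pass interpolation]
{Non-existence of Monge solutions along the Nenna--Pass interpolation for
repulsive costs on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study unregularized multi-marginal optimal transport along the costs
$c_\epsilon$ with which Nenna and Pass join a star-shaped cost ($\epsilon=0$)
to a full pairwise cost ($\epsilon=1$). There are $m\geq3$ equal, non-atomic,
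compactly supported marginals on the line, and the interaction is a smooth,
decreasing, strongly convex function of the distance, such as the Coulomb cost.
Monge solutions, meaning optimal plans on a graph over the first variable, are
known to exist at $\epsilon=0$ and $\epsilon=1$. We prove that for \emph{every}
marginal whose support is an interval there is none at any other $\epsilon>0$.
For a general support there are at most countably many exceptional $\epsilon$.
The first particle nevertheless determines the unordered set of the others,
which explains the low dimensional plans observed numerically by Nenna and
Pass. For $\epsilon\notin\{0,1\}$ we also prove two sharp lower bounds. An
optimal plan needs $m-1$ graphs for a weakly open and dense set of marginals.
For a bounded density whose support is an interval, the best maps of total
variation $K$ miss the optimal value by an amount of order exactly $K^{-2}$ as
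$K\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

In multi-marginal optimal transport one looks for a probability measure
$\gamma$ with $m$ prescribed marginals which makes
\[
\int c(x^1,\dots,x^m)\,\dd\gamma
\]
as small as possible. A basic question is whether the minimum is attained by a
\emph{Monge solution}, that is, by a plan concentrated on a graph over $x^1$;
see the survey \cite{Pass}. The question is of particular interest in density
functional theory \cite{BDG,CFK}, where the marginals are equal and $c$ is a
sum of repulsive pair interactions $w(x^i,x^j)$.

To compute solutions for such costs, Nenna and Pass \cite{NP} introduced the
family
\begin{equation}\label{eq:cost}
c_\epsilon(x^1,\dots,x^m)=\sum_{i=2}^m w(x^1,x^i)
+\epsilon\sum_{2\leq i<j\leq m}w(x^i,x^j).
\end{equation}
They proved that, after discretization and entropic regularization, the dual
potentials solve a well-posed ODE in $\epsilon$; related equations were later
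derived in \cite{HNP,NOP}. Their model was the continuation method of
\cite{CGS}, which follows a curve of optimal \emph{maps}. In an experiment with
$m=3$, the uniform measure on $[0,1]$ and $w(x,y)=-\log(0.1+|x-y|)$, they
observed that the plan remains deterministic along the way, in the sense that
it lies on a low dimensional set. For repulsive costs on the line both ends of
the path have explicit Monge solutions, by the theorem of Colombo, De Pascale
and Di Marino \cite{CDD} which settled a conjecture of Seidl \cite{Seidl}. One
may therefore hope that the method of \cite{NP} is the regularized form of a
continuation through Monge solutions.

Our aim is to determine how much of this is true. We first prove the
observation of \cite{NP} for all $m$ and all $\epsilon>0$: under any optimal
plan the unordered set $\{x^2,\dots,x^m\}$ is one and the same piecewise
monotone function of $x^1$ (Theorem \ref{thm:structure}). Our main result is
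that this cannot be improved to the existence of a map. If the support of the
marginal is an interval, then there is no Monge solution for any
$\epsilon\notin\{0,1\}$ (Theorem \ref{thm:main}). This applies to the
experiment just described. For the Coulomb interaction, $c_\epsilon$ is the
energy of one charge $\epsilon^{-1/2}$ and $m-1$ charges $\epsilon^{1/2}$, so an
arbitrarily small change in the first charge destroys every Monge solution. We
then measure the failure in two ways. The number of graphs needed to carry an
optimal plan is at most $m-1$, and generically equal to $m-1$ (Theorem
\ref{thm:graphs}). For a bounded density whose support is an interval, maps
which come within $\Delta$ of the optimal value need total variation of order
$\Delta^{-1/2}$, and this order suffices (Theorem \ref{thm:BV}).

The closest positive results are \cite{CDD}, its grand-canonical extension
\cite{DLN}, and the bound of $m!$ graphs obtained by Moameni and Pass \cite{MP}
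for the one dimensional Coulomb cost with distinct marginals. On the negative
side, Friesecke \cite{Fr} gave a counterexample to the Monge ansatz on a finite
set. Gerolin, Kausamo and Rajala \cite{GKR} gave an absolutely continuous one
for the repulsive harmonic cost, and a recent preprint \cite{OAI} gives smooth
ones for the three-marginal Coulomb cost in dimension $d\geq2$. In these works
the cost is fully symmetric and the marginal is built for the purpose. Here the
marginal is arbitrary. From \cite{GKR,OAI} we take the idea that a mismatch of
masses can prevent any measurable choice between branches. The new point is
that a mismatch always occurs. As $x^1$ moves, the particles leave the interval
one at a time at its right end and re-enter at its left end. Each time, the
force on the others jumps in proportion to a weight, $1$ or $\epsilon$, and we
show that unequal jumps are incompatible with optimality unless some branch
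skips an interval.

All our theorems concern the unregularized problem on the line, so they do not
affect the well-posedness theorem of \cite{NP}. Graphs are always taken over
the distinguished variable $x^1$; we make no claim about graphs over the other
variables.

Section \ref{sec:structure} describes the optimal plans for $c_\epsilon$.
Section \ref{sec:monge} proves non-existence and shows that the hypotheses on
the support are needed. Section \ref{sec:bounds} contains the two lower bounds.

\section{Multi-marginal optimal transport with repulsive costs on the line}
\label{sec:structure}

We fix $m\geq3$ and $\epsilon>0$, and write $n=m-1$. The following assumptions
are in force throughout the paper.
\begin{enumerate}
\item (Equal marginals) Every marginal is the same non-atomic, compactly
supported probability measure $\rho$ on $\R$. We set $a=\min\spt\rho$ and
$b=\max\spt\rho$.
\item (Convex repulsion) $w(x,y)=f(|x-y|)$, where $f\in C^2(0,\infty)$, $f'<0$,
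and $\inf_{(0,r]}f''>0$ for each $r>0$.
\item (Behaviour at contact) Either $f(0)=f(0+)=+\infty$, or
$f\in C^2[0,\infty)$.
\end{enumerate}
Examples are $f(r)=r^{-s}$ with $s>0$, $f(r)=-\log r$ and
$f(r)=-\log(0.1+r)$. We consider
\begin{equation}\label{pb:mmot}
V=\min_{\gamma\in\Pi(\rho,\dots,\rho)}\int c_\epsilon\,\dd\gamma ,
\end{equation}
where $\Pi(\rho,\dots,\rho)$ is the set of probability measures on $\R^m$ with
all marginals equal to $\rho$. The minimum is attained, by lower
semicontinuity. A Monge solution is a minimizer
$(\mathrm{id},T_2,\dots,T_m)_\#\rho$ with Borel maps $T_i$.

Let $R(x)=\rho((-\infty,x])$, let $q(t)=\inf\{x:R(x)>t\}$ for $t\in[0,1)$, and
extend $q$ to $\R$ with period $1$. The function $q$ is right-continuous and is
strictly increasing on $[0,1)$, with $q(0)=a$ and $q(1-)=b$. It pushes Lebesgue
measure on $[0,1)$ to $\rho$, and $q(R(x))=x$ for $\rho$-a.e.\ $x$. Its set $D$
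of discontinuities is countable and contains $\Z$, and $D=\Z$ when $\spt\rho$
is an interval. We write $|A|$ for the Lebesgue measure of $A$. Since $R$ is
uniformly continuous, the inequality
\begin{equation}\label{eq:apart}
|R(q(s))-R(q(t))|\geq\dist(s-t,\Z)
\end{equation}
shows that $q(s)$ and $q(t)$ stay apart if $s$ and $t$ stay apart modulo $1$.
In particular the maps $T_i=q(R+\frac{i-1}m)$ have bounded cost, so $V<\infty$.
By \cite{CDD} these maps are optimal for $\epsilon=1$, and the maps
$T_i=q(R+\frac12)$ are optimal for $\epsilon=0$; our proofs do not use this.

We will use the standard cyclical monotonicity of optimal plans. If finitely
many points lie in the support of an optimal plan, and for each $i$ their $i$th
coordinates are permuted among them, then the sum of their costs does not
decrease. Indeed, $c_\epsilon$ is continuous with values in
$(-\infty,+\infty]$. A strict decrease would persist on neighbourhoods of the
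points, and permuting a little mass from these neighbourhoods would give a cost
below $V$.

\subsection{Lifting the problem}
We list the particles in cyclic order, giving the index $0$ to $x^1$. Set
\begin{gather*}
\Omega=\{p\in\R^{n+1}: p_0\leq p_1\leq\dots\leq p_n\leq p_0+1\},\\
C(p)=c_\epsilon(q(p_0),\dots,q(p_n))=\sum_{j<k}\omega_{jk}W(p_j,p_k),
\end{gather*}
where $W(s,t)=w(q(s),q(t))$, $\omega_{0k}=\omega_{k0}=1$, and
$\omega_{jk}=\epsilon$ for $j,k\geq1$. The set $\Omega$ is stable under the
coordinatewise minimum $\wedge$ and maximum $\vee$. Both $\Omega$ and $C$ are
invariant under translation by $\one=(1,\dots,1)$.

Call a probability measure on $\Omega$ \emph{admissible} if, modulo $1$, the
law of $p_0$ and the average of the laws of $p_1,\dots,p_n$ are both uniform. A
plan $\gamma$ has an admissible \emph{lift} with the same cost: put
$p_0=R(x^1)$, and let $p_1\leq\dots\leq p_n$ be the representatives of
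$R(x^2),\dots,R(x^m)$ modulo $1$ in $[p_0,p_0+1)$. Conversely, an admissible
measure gives a plan with the same cost: put $x^1=q(p_0)$, and let
$(x^2,\dots,x^m)$ be a uniformly random cyclic shift of
$(q(p_1),\dots,q(p_n))$. Hence $V$ is also the minimum of $\int C\,\dd\pi$ over
admissible $\pi$.

The four point inequality in the next proof is the one underlying \cite{CDD}.
We use it through the usual uncrossing argument for submodular costs
\cite{Car}, applied to periodic lifts as in \cite{ALD,DSS}.

\begin{lemma}\label{lem:sub}
Let $p,p'\in\Omega$ have finite cost, and set
\[
\Gamma(p,p')=C(p)+C(p')-C(p\wedge p')-C(p\vee p').
\]
Then $\Gamma(p,p')\geq0$, with equality only if $p\leq p'$ or $p'\leq p$. If
$\rho$ has a bounded density, there is $\kappa=\kappa(f,\rho)>0$ such that
\begin{equation}\label{eq:gain}
\Gamma(p,p')\geq\kappa\sum_{k=1}^n\big[(p_0'-p_0)(p_k-p_k')\big]_+ .
\end{equation}
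\end{lemma}

\begin{proof}
A pair $j<k$ contributes to $\Gamma$ only if $p_j-p_j'$ and $p_k-p_k'$ have
strictly opposite signs. Such a pair exists exactly when $p$ and $p'$ are not
comparable. Exchanging $p$ and $p'$ if necessary, put $s=p_j$, $s'=p_j'$,
$t=p_k'$ and $t'=p_k$, so that $s<s'\leq t<t'\leq s+1$. The contribution is
$\omega_{jk}$ times
\[
d=W(s,t')+W(s',t)-W(s,t)-W(s',t').
\]
Some cyclic shift of $(q(s),q(s'),q(t),q(t'))$ is a sorted list
$z_1\leq z_2\leq z_3\leq z_4$. Moreover $q(s)\neq q(s')$ and $q(t)\neq q(t')$.
Let $\alpha>0$ be a lower bound for $f''$ and $-f'$ on $(0,b-a]$.

If the list starts with $q(s)$ or $q(t)$, then
\[
d=\int_{z_1}^{z_2}\!\int_{z_3}^{z_4}f''(v-u)\,\dd v\,\dd u
\geq\alpha\,(q(s')-q(s))(q(t')-q(t))>0,
\]
both factors being positive. Otherwise $(z_2,z_3)$ is $(q(s),q(s'))$ or
$(q(t),q(t'))$, and
\[
d=f(z_2-z_1)-f(z_3-z_1)+f(z_4-z_3)-f(z_4-z_2)\geq2\alpha(z_3-z_2)>0 .
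\]
Suppose now that the density is at most $\Lambda$. If $q(s)<q(s')$, then
$s'-s=\rho([q(s),q(s')])\leq\Lambda(q(s')-q(s))$, and likewise for $t,t'$. As
$s'-s$ and $t'-t$ are at most $1$, in both cases $d\geq\kappa(s'-s)(t'-t)$ with
$\kappa=\min(\alpha\Lambda^{-2},2\alpha\Lambda^{-1})$. Summing over the pairs
$(0,k)$ gives \eqref{eq:gain}.
\end{proof}

\subsection{Structure of the optimal plans}

\begin{theorem}\label{thm:structure}
There is a right-continuous map $Y=(Y_0,\dots,Y_n):\R\to\Omega$ with strictly
increasing components, $Y_0(\theta)=\theta$ and $Y(\theta+1)=Y(\theta)+\one$,
having the following properties.
\begin{enumerate}[(i)]
\item The law of $Y(\theta)$, for $\theta$ uniform on $[0,1)$, is the only
optimal admissible measure with $p_0\in[0,1)$ almost surely.
\item Let $S_k=q\circ Y_k\circ R$. A plan $\gamma\in\Pi(\rho,\dots,\rho)$ solves
\eqref{pb:mmot} if and only if, $\gamma$-a.e., $(x^2,\dots,x^m)$ is a
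rearrangement of $(S_1(x^1),\dots,S_n(x^1))$.
\item Exactly one optimal plan $\bar\gamma$ is symmetric in $x^2,\dots,x^m$.
Some optimal plan is concentrated on $m-1$ graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pi,\pi'$ be optimal admissible measures, and let $p,p'$ be independent
with these laws. The average of the laws of $p\wedge p'$ and $p\vee p'$ is
admissible, and its cost is $V-\frac12\mathbb E\,\Gamma(p,p')$. By Lemma
\ref{lem:sub}, $p$ and $p'$ are comparable almost surely. Comparability is a
closed condition, so the union $\Sigma$ of the supports of all optimal
admissible measures is totally ordered. It is invariant under translation by
$\pm\one$, and it projects onto the whole $p_0$ axis.

Choose a point $\hat Y(\theta)\in\Sigma$ with $p_0=\theta$ for each $\theta$.
Then $\hat Y$ is nondecreasing, and every point of $\Sigma$ with $p_0=\theta$
lies between $\hat Y(\theta-)$ and $\hat Y(\theta+)$. Thus, for all but
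countably many $\theta$, the only such point is $Y(\theta):=\hat Y(\theta+)$.
This gives (i) and $Y(\theta+1)=Y(\theta)+\one$. Admissibility forbids atoms in
the law of $Y_k$, so $Y_k$ is strictly increasing.

A plan is optimal exactly when its lift is, which proves (ii). Taking a
uniformly random rearrangement in (ii) gives the only symmetric optimal plan.
Taking a uniformly random cyclic shift gives one on $n$ graphs.
\end{proof}

\begin{remark}[The regularized plans]
Let $f(0)<\infty$. The entropic minimizers for $c_\epsilon$ are symmetric in
$x^2,\dots,x^m$, and it is well known that their limit points, as the
regularization vanishes, are optimal. They therefore converge to $\bar\gamma$.
The $(x^1,x^2)$ marginal of $\bar\gamma$, whose discretized and regularized
version is plotted in \cite{NP}, is
$\frac1n\sum_k(\mathrm{id},S_k)_\#\rho$. Each $S_k$ is nondecreasing apart
from one downward jump.
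\end{remark}

We write $y_k=q\circ Y_k$ and $y=(y_0,\dots,y_n)$. By right-continuity,
$y(\theta)$ belongs to $\spt\bar\gamma$ for every $\theta$, and so does any
point obtained from it by permuting the last $n$ coordinates.

We next show that the particles stay apart. For symmetric singular costs this
is known from \cite{BCD}.

\begin{lemma}\label{lem:sep}
With $Y_{n+1}=Y_0+1$, the gaps $Y_{k+1}-Y_k$, $0\leq k\leq n$, are bounded
below by a positive constant. Consequently
\[
\sigma:=\inf_{\theta}\min_{j\neq k}|y_j(\theta)-y_k(\theta)|>0 .
\]
\end{lemma}

\begin{proof}
Otherwise, by periodicity and right-continuity, some gap tends to $0$ as
$\theta'$ tends to some $\theta$ from one side. Let $x\in\spt\bar\gamma$ be the
corresponding one-sided limit of $x'=y(\theta')$. The two components of $Y$
concerned approach their common limit strictly from the same side, so $x_j=x_k$
for some $j\neq k$.

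Suppose $f(0)=\infty$, so that $c_\epsilon(x)=\infty$. As $\rho$ is non-atomic
and $V<\infty$, we can choose $m$ further points of $\spt\bar\gamma$ whose
$m^2$ coordinates differ from one another and from those of $x$. Exchange the
$i$th coordinate of $x$ with the $i$th coordinate of the $i$th new point, for
each $i$. All costs are now finite, contradicting cyclical monotonicity.

Suppose $f\in C^2[0,\infty)$. For $\theta'$ close to $\theta$, the numbers
$\delta_l=x_l'-x_l$ are nonzero and have a common sign. Passing to a sequence,
and exchanging $j$ and $k$ if necessary, assume $|\delta_k|\leq|\delta_j|$. We
have $w(u,v)=f'(0)|u-v|+\tilde f(u-v)$ with $\tilde f\in C^1(\R)$. Hence
exchanging $x_k$ and $x_k'$ changes $c_\epsilon(x)+c_\epsilon(x')$ by
\[
2f'(0)\sum_{l\neq k:\ x_l=x_k}\omega_{kl}\min(|\delta_k|,|\delta_l|)
+o(|\delta_k|)
\leq2f'(0)\,\omega_{jk}|\delta_k|+o(|\delta_k|).
\]
Since $f'(0)<0$, this is eventually negative, which is again a contradiction.
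The last assertion follows from \eqref{eq:apart}.
\end{proof}

\section{Non-existence of Monge solutions}\label{sec:monge}

\subsection{Two necessary conditions}
By Theorem \ref{thm:structure}, the only freedom left is the assignment of the
labels $2,\dots,m$ to the branches $S_1,\dots,S_n$. The first lemma limits this
freedom by a comparison of masses, in the spirit of \cite{GKR,OAI}.

\begin{lemma}\label{lem:mass}
If some optimal plan is concentrated on $N$ graphs, then
\[
Y_k(\theta')-Y_k(\theta)\geq\frac{\theta'-\theta}{N}
\qquad\text{for all }\theta<\theta'\text{ and }1\leq k\leq n .
\]
In particular, a Monge solution exists if and only if every $Y_k$ is a
translation, $Y_k(\theta)=\theta+\tau_k$.
\end{lemma}

\begin{proof}
Let $\gamma$ be such a plan, and let $\gamma_x$ be its conditional law given
$x^1=x$. For a.e.\ $\theta$, the measure $\gamma_{q(\theta)}$ has an atom of
mass at least $1/N$, and this atom is a rearrangement of
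$y_1(\theta),\dots,y_n(\theta)$. Fix $k$. We may assume $\theta'\leq\theta+1$.
Up to a null set, $[\theta,\theta')$ is then a disjoint union of Borel sets
$A_2,\dots,A_m$ such that $\gamma_{q(t)}(x^i=y_k(t))\geq1/N$ for $t\in A_i$.
Since $x^i$ has law $\rho$,
\[
|A_i|/N\leq\gamma\big(x^i\in y_k(A_i)\big)=\rho(y_k(A_i))=|Y_k(A_i)| .
\]
The sets $Y_k(A_i)$ are disjoint subsets of $[Y_k(\theta),Y_k(\theta'))$, and
summing over $i$ gives the inequality.

If $N=1$, then $Y_k(\theta)-\theta$ is nondecreasing and periodic, hence
constant. Conversely, if the $Y_k$ are translations, then each $S_k$ preserves
$\rho$ and $T_i=S_{i-1}$ is a Monge solution.
\end{proof}

The second lemma is a balance of forces. For $z\neq z'$ let
\[
g(z,z')=\partial_zw(z,z')=f'(|z-z'|)\operatorname{sign}(z-z').
\]
As a function of $z'$, this is positive and strictly decreasing on
$(z,\infty)$, and negative and strictly decreasing on $(-\infty,z)$. Therefore
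\begin{equation}\label{eq:mono}
s\mapsto g(q(t),q(s))\quad\text{is strictly decreasing on }(t,t+1).
\end{equation}

\begin{lemma}\label{lem:force}
Suppose that every $Y_k$ is continuous, hence a homeomorphism of $\R$. Then the
functions
\[
G_k(t)=\sum_{0\leq j\leq n,\ j\neq k}\omega_{jk}\,
g\big(q(t),\,y_j(Y_k^{-1}(t))\big),\qquad 1\leq k\leq n,
\]
coincide at every $t\in\R$.
\end{lemma}

\begin{proof}
Fix $k,l\geq1$ and let $t'\downarrow t$, so that
$\delta=q(t')-q(t)\downarrow0$. In $y(Y_k^{-1}(t))$ the particle $k$ is at
$q(t)$, and in $y(Y_l^{-1}(t'))$ the particle $l$ is at $q(t')$. Reorder both
points so that these particles occupy the slot $x^2$, and exchange them. By
Lemma \ref{lem:sep} and the right-continuity of $y$, the total cost changes by
$\delta\,(G_k(t)-G_l(t))+o(\delta)$. Cyclical monotonicity gives
$G_k(t)\geq G_l(t)$, and $k,l$ were arbitrary.
\end{proof}

\subsection{The main result}

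\begin{theorem}\label{thm:main}
Let $m\geq3$ and let assumptions (1)--(3) hold.
\begin{enumerate}[(i)]
\item If $\spt\rho$ is an interval, then for every $\epsilon>0$ with
$\epsilon\neq1$ some $Y_k$ is discontinuous, and \eqref{pb:mmot} has no Monge
solution.
\item For an arbitrary compact support, the set of $\epsilon>0$ for which
\eqref{pb:mmot} has a Monge solution is at most countable.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:mass} it suffices to show that continuity of all the
$Y_k$ forces $\epsilon=1$. Let $t=Y_1(0)$. By Lemma \ref{lem:sep},
$t\in(0,1)$. As $D=\Z$, the function $q$ is continuous at $t$, and $z=q(t)$
lies in $(a,b)$.

The $j$th term of $G_k$ is continuous at $t$ unless $Y_j(Y_k^{-1}(t))\in\Z$. In
that case particle $j$ passes from $b$ to $a$, and the term jumps by
$\omega_{jk}J$, where
\begin{equation}\label{eq:J}
J=g(z,a)-g(z,b)=f'(z-a)+f'(b-z)<0 .
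\end{equation}
For each $k$ this happens for at most one $j$, by Lemma \ref{lem:sep}. For
$k=1$ it happens for $j=0$, so $G_1$ jumps by $J$. For $k=2$ it does not happen
for $j=0$, since $Y_2^{-1}(t)\in\Z$ would give $Y_2(0)-Y_1(0)\in\Z$. So $G_2$
jumps by $0$ or by $\epsilon J$. Lemma \ref{lem:force} says that $G_1=G_2$, and
therefore $\epsilon=1$.

(ii) Suppose that there is a Monge solution at $\epsilon$. Then
$Y_k(\theta)=\theta+\tau_k$ with $0=\tau_0<\tau_1<\dots<\tau_n<1$, and the
functions
\[
G_k(t)=\sum_{j\neq k}\omega_{jk}\,g\big(q(t),q(t+\tau_j-\tau_k)\big)
\]
coincide. For given $\tau$, the equation $G_1(0)=G_2(0)$ is affine in
$\epsilon$. Its constant term $g(q(0),q(-\tau_1))-g(q(0),q(-\tau_2))$ is
nonzero by \eqref{eq:mono}. Thus $\tau$ determines $\epsilon$, and it remains to
show that only countably many $\tau$ can occur.

The function $s\mapsto\int_0^1W(\theta,\theta+s)\,\dd\theta$ is even and
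periodic. Hence replacing $\tau_k$ by $1-\tau_{m-k}$ for $1\leq k\leq n$ gives
an admissible measure with the same cost. By uniqueness,
\begin{equation}\label{eq:refl}
\tau_k+\tau_{m-k}=1,\qquad 1\leq k\leq n .
\end{equation}
We claim that for all distinct $k,l\in\{1,\dots,n\}$ there is
$j=j(k,l)\in\{0,\dots,n\}$ with
\begin{equation}\label{eq:res}
\tau_k+\tau_j-\tau_l\in D .
\end{equation}
If $\tau_k\in D$, take $j=l$. Otherwise $q$ is continuous at $t=\tau_k$. By
\eqref{eq:mono} no term of $G_k$ jumps upwards at $t$, and the term $j=0$ jumps
strictly downwards as in \eqref{eq:J}. So $G_l=G_k$ is discontinuous at $t$,
and one of the terms of $G_l$ gives \eqref{eq:res}.

There are countably many choices for the indices $j(k,l)$ and for the elements
of $D$ in \eqref{eq:res}. Let $v$ be the difference of two vectors $\tau$ with
the same choices. Then $v_0=0$, $v_{m-k}=-v_k$ by \eqref{eq:refl}, and
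$v_{j(k,l)}=v_l-v_k$. If $v\neq0$, its largest entry $v_l$ is positive. Taking
$k=m-l$, which differs from $l$, gives $v_{j(k,l)}=2v_l$, a contradiction. So
each choice allows at most one $\tau$.
\end{proof}

\begin{remark}[The hypotheses on the support are needed]
Take $m=3$ and $f(r)=-\log r$, and substitute $x=\tan\pi u$ with $u\in\R/\Z$.
Then
\[
w(x,x')=\ell(u-u')+\log|\cos\pi u|+\log|\cos\pi u'|,
\qquad \ell(s)=-\log|\sin\pi s| .
\]
In both examples below the last two terms are integrable, so they do not affect
the minimizers. The function $\ell(s)+\ell(t)+\epsilon\ell(t-s)$ is convex on
$\{0<s<t<1\}$. It has a critical point at $(s,1-s)$, where
$s\in(\frac14,\frac12)$ solves $\tan^2\pi s=1+2/\epsilon$. Hence the rotations
$u\mapsto u\pm s$ form a Monge solution if they preserve the law of $u$.

If $u$ is uniform, then $\rho$ is the Cauchy distribution and there is a Monge
solution for every $\epsilon>0$. So compactness cannot be dropped. If
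$\epsilon=\sqrt5-2$, then $s=2/5$, and we may take $u$ uniform on the five arcs
$|u-j/5|\leq1/20$. The support of $\rho$ then consists of five compact
intervals. So connectedness cannot be dropped in (i), and exceptional values in
$(0,1)$ do occur in (ii).
\end{remark}

\section{Sharp lower bounds}\label{sec:bounds}

\subsection{The number of graphs}
Fix a nondegenerate compact interval $X$, and let $\mathcal P$ be the set of
non-atomic probability measures on $X$, with the weak topology. Objects
associated with $\rho_\nu\in\mathcal P$ carry the index $\nu$.

\begin{lemma}\label{lem:stab}
If $\rho_\nu\to\rho$ in $\mathcal P$, then $Y^\nu\to Y$ at every continuity
point of $Y$, and $y^\nu\to y$ almost everywhere.
\end{lemma}

\begin{proof}
We have $R_\nu\to R$ uniformly, and $q_\nu(t_\nu)\to q(t)$ whenever
$t_\nu\to t\notin D$. Note that admissibility does not depend on the marginal.
By Helly's theorem, any subsequence of $Y^\nu$ has a further subsequence
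converging pointwise to a nondecreasing map $\tilde Y$. The law of $\tilde Y$
is admissible, so $\tilde Y_k(\theta)\notin D$ for a.e.\ $\theta$. Along this
subsequence, Fatou's lemma and optimality give
\[
\int_0^1C(\tilde Y)\leq\liminf\int_0^1C_\nu(Y^\nu)
\leq\lim\int_0^1C_\nu(Y)=\int_0^1C(Y).
\]
The last step is dominated convergence: the functions $C_\nu(Y)$ are uniformly
bounded by Lemma \ref{lem:sep}, \eqref{eq:apart} and the equicontinuity of the
$R_\nu$. By Theorem \ref{thm:structure}(i), $\tilde Y=Y$ almost everywhere, and
hence at the continuity points of $Y$. Both assertions follow.
\end{proof}

\begin{theorem}\label{thm:graphs}
Let $\epsilon>0$, $\epsilon\neq1$. There is a dense open set
$\mathcal O\subset\mathcal P$ such that, for $\rho\in\mathcal O$, the least
number of graphs carrying an optimal plan is exactly $m-1$. In particular this
happens for some smooth positive densities on $X$.
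\end{theorem}

\begin{proof}
Let $\mathcal O$ be the set of $\rho$ for which
$Y_k(\theta')-Y_k(\theta)<(\theta'-\theta)/(n-1)$ for some $k\geq1$ and some
$\theta<\theta'$. For such $\rho$ the least number of graphs is $n$, by Lemma
\ref{lem:mass} and Theorem \ref{thm:structure}(iii). By right-continuity,
$\theta$ and $\theta'$ may be taken to be continuity points of $Y$, so
$\mathcal O$ is open by Lemma \ref{lem:stab}. We must prove that it is dense.

Consider distinct points $z_1,\dots,z_M$ in the interior of $X$. A
\emph{pattern} is a pair $\mathsf s=(u,B)$, where $B\subset\{1,\dots,M\}$ has
$n$ elements and $u\in\{1,\dots,M\}\setminus B$. For $v\in B$ set
\[
G(\mathsf s,v)=g(z_v,z_u)+\epsilon\sum_{v'\in B\setminus\{v\}}g(z_v,z_{v'}).
\]
Let $\mathsf s=(u,B)$ and $\mathsf s'=(u',B')$ be distinct, with
$v\in B\cap B'$. Since $0$, $1$ and $\epsilon$ are distinct,
$G(\mathsf s,v)-G(\mathsf s',v)$ is a nontrivial linear combination of the
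$g(z_v,z_{v'})$, $v'\neq v$. As $f''>0$, one of its partial derivatives never
vanishes. After an arbitrarily small displacement of the points, all these
finitely many differences are therefore nonzero.

Given $\rho\in\mathcal P$, choose finitely supported measures converging to
$\rho$ whose atoms have this property. Spread each atom $z_v$ of the $\nu$th
measure uniformly over a small interval $X_v\subset X$ around it, of length at
most $1/\nu$, these intervals being disjoint. This gives $\rho_\nu\to\rho$ in
$\mathcal P$. Say that a configuration has pattern $(u,B)$ if $x^1\in X_u$ and
each $X_v$, $v\in B$, contains one of the other particles. We take the
intervals so small that the following holds. Whenever
$G(\mathsf s,v)>G(\mathsf s',v)$, the derivative of $c_\epsilon$ with respect
to the particle in $X_v$ is larger at every configuration of pattern
$\mathsf s$ than at every configuration of pattern $\mathsf s'$.

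Let $A_{\mathsf s}$ be the set of $\theta\in[0,1)$ for which $y^\nu(\theta)$
has pattern $\mathsf s$. Let $I_{\mathsf s,v}\subset X_v$ be the convex hull of
the positions occupied in $X_v$ by these configurations. If
$G(\mathsf s,v)>G(\mathsf s',v)$, then $I_{\mathsf s,v}$ lies to the left of
$I_{\mathsf s',v}$, since otherwise exchanging two particles in $X_v$ would
lower the cost. Thus the intervals $I_{\mathsf s,v}$ have disjoint interiors.

On $A_{\mathsf s}$, the particle $y_k^\nu$ stays in a single $X_v$, namely the
$k$th occupied interval after $X_u$ in cyclic order. Moreover
$Y_k^\nu-R_\nu(y_k^\nu)$ is constant there, equal to $0$ if $z_v>z_u$ and to
$1$ otherwise. If $\rho_\nu\notin\mathcal O$, it follows that
\[
|A_{\mathsf s}|\leq\diam A_{\mathsf s}
\leq(n-1)\diam Y_k^\nu(A_{\mathsf s})=(n-1)\,\rho_\nu(I_{\mathsf s,v}).
\]
Summing over $k$ and $\mathsf s$ gives
$n\sum_{\mathsf s}|A_{\mathsf s}|\leq n-1$. On the other hand, Lemmas
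\ref{lem:sep} and \ref{lem:stab} show that, for a.e.\ $\theta$, the coordinates
of $y^\nu(\theta)$ eventually lie in different intervals. Hence
$\sum_{\mathsf s}|A_{\mathsf s}|\to1$, and $\rho_\nu\in\mathcal O$ for large
$\nu$.
\end{proof}

\subsection{Approximation by maps}
For non-atomic marginals one expects the Monge and Kantorovich infima to agree;
for the Coulomb cost this is proved in \cite{CD}. We now find how much a nearly
optimal map has to oscillate. For $T=(T_2,\dots,T_m):[a,b]\to[a,b]^n$, let
$\Var T$ be the sum of the total variations of the $T_i$, and set
\[
E(K)=\inf\Big\{\int c_\epsilon(x,T(x))\,\dd\rho-V\ :\
(T_i)_\#\rho=\rho\text{ for all }i,\ \Var T\leq K\Big\}.
\]
At $\epsilon=0$ and $\epsilon=1$, the maps of \cite{CDD} give $E(K)=0$ for all
large $K$. The upper bound below is a block approximation as in \cite{CDPS},
with the second order cancellation used for entropic costs in \cite{CPT}. In
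the lower bound, \eqref{eq:gain} plays the part of the quadratic detachment of
\cite{CPT}.

\begin{theorem}\label{thm:BV}
Suppose that $\rho$ has a bounded density and that \eqref{pb:mmot} has no Monge
solution, as is the case when $\spt\rho$ is an interval and $\epsilon\neq1$.
There are positive constants $\beta_1,\beta_2,K_0$, depending on
$f,\rho,m,\epsilon$, such that
\[
\beta_1K^{-2}\leq E(K)\leq\beta_2K^{-2}\qquad\text{for all }K\geq K_0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a nearly optimal map is close to $Y$ after sorting.}
Let $T$ be a competitor with cost $V+\Delta<\infty$. Its lift is the law of a
map $P:[0,1)\to\Omega$ with $P_0(\theta)=\theta$. Outside a null set, which we
ignore, the points $q(P_j(\theta))$, $j\geq1$, are a rearrangement of the
$T_i(q(\theta))$. For $h>0$ and either choice of sign, the average of the laws
of $P(\theta)\wedge Y(\theta\pm h)$ and $P(\theta)\vee Y(\theta\pm h)$ is
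admissible, so its cost is at least $V$. This means that
\[
\int_0^1\Gamma\big(P(\theta),Y(\theta\pm h)\big)\,\dd\theta\leq\Delta .
\]
Let $B$ be the set of $\theta\in[0,1)$ for which
\begin{equation}\label{eq:good}
Y_j(\theta-h)-h\leq P_j(\theta)\leq Y_j(\theta+h)+h
\end{equation}
fails for some $j\geq1$. On $B$, one of the two integrands is at least
$\kappa h^2$, by \eqref{eq:gain}. Therefore
\begin{equation}\label{eq:bad}
\kappa h^2|B|\leq2\Delta .
\end{equation}

\emph{Step 2: some branch contracts.}
By Lemma \ref{lem:mass}, some $Y_k$ is not a translation. Since it is
increasing and $Y_k(1)-Y_k(0)=1$, we have $Y_k'<1$ on a set of positive
measure. Also, for a.e.\ $\theta$, each $Y_j$ is continuous at $\theta$ and $q$
is continuous at $Y_j(\theta)$. Hence there are $\lambda\in(0,1)$, $h_0>0$ and
a set $Z\subset[0,1)$ of outer measure $\zeta>0$, all independent of $T$, such
that for $\theta\in Z$ and all $j$,
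\begin{align}
|Y_k(\theta')-Y_k(\theta)|&\leq\lambda|\theta'-\theta|
&&\text{if }|\theta'-\theta|\leq h_0,\label{eq:contract}\\
|q(t)-y_j(\theta)|&<\sigma/3
&&\text{if }Y_j(\theta-h_0)-h_0\leq t\leq Y_j(\theta+h_0)+h_0.\label{eq:near}
\end{align}

\emph{Step 3: the lower bound.}
Let $L=\lceil6K/(\sigma\zeta)\rceil$ and $h=(1-\lambda)/(8L)$, with $K$ so
large that $1/L+h\leq h_0$. Divide $[0,1)$ into $L$ equal intervals. At least
$\zeta L$ of them meet $Z$. On at most $3K/\sigma\leq\zeta L/2$ of them does
some $T_i\circ q$ oscillate by $\sigma/3$ or more. So at least $\zeta L/2$
intervals meet $Z$ and have all oscillations below $\sigma/3$. Let $A$ be one
of these, and fix $\theta\in A\cap Z$.

For $\theta'\in A\setminus B$, \eqref{eq:good} and \eqref{eq:near} show that
$q(P_j(\theta'))$ is within $\sigma/3$ of $y_j(\theta)$ for each $j$. The
points $y_j(\theta)$ are at least $\sigma$ apart, so no $T_i\circ q$ can visit
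two of these neighbourhoods on $A$. Hence a single index $i$ satisfies
$T_i\circ q=q\circ P_k$ on all of $A\setminus B$. By \eqref{eq:good}, this
$T_i$ maps $q(A\setminus B)$ into $q(I)$, where
\[
I=[\,Y_k(\inf A-h)-h,\ Y_k(\sup A+h)+h\,].
\]
Since $T_i$ preserves $\rho$, \eqref{eq:contract} gives
\[
|A\setminus B|\leq|I|\leq\frac\lambda L+4h=\frac{1+\lambda}{2L}.
\]
Thus $|A\cap B|\geq(1-\lambda)/(2L)$. Summing over these intervals yields
$|B|\geq(1-\lambda)\zeta/4$. By \eqref{eq:bad},
$\Delta\geq\kappa(1-\lambda)^3\zeta/(512L^2)$, which is the lower bound.

\emph{Step 4: the upper bound.}
Now let $L\geq4/\sigma$ be an integer. On $[0,1)$, each $y_j$ is
right-continuous and increasing apart from at most one downward jump. Cut
$[0,1)$ at these jumps and wherever some $\lfloor Ly_j\rfloor$ changes. This
produces $O(L)$ half-open intervals $A$, on each of which every $y_j$,
$0\leq j\leq n$, is increasing and oscillates by at most $1/L$. Split each $A$
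into $n$ equal intervals $A_1,\dots,A_n$, and let $\xi_l:A_l\to A$ be the
increasing affine bijection. For $R(x)\in A_l$, set
\[
T_i(x)=y_k\big(\xi_l(R(x))\big),\qquad
k\in\{1,\dots,n\},\quad k\equiv i+l\pmod n ,
\]
and set $T_i(b)=b$. Then $(T_i)_\#\rho$ is the average of the laws of
$y_1,\dots,y_n$, which is $\rho$. Each $T_i$ has $O(L)$ monotone pieces, so
$\Var T=O(L)$.

The law of the unordered set $\{x^2,\dots,x^m\}$ is the same as under
$\bar\gamma$, so the terms of weight $\epsilon$ have the same total integral.
For the other terms we compare, for each $A$ and $k\geq1$, the measures
\[
\frac1n\sum_{l=1}^n(y_0\circ\xi_l^{-1},y_k)_\#(\dd\theta|_A)
\qquad\text{and}\qquad(y_0,y_k)_\#(\dd\theta|_A).
\]
They have the same two marginals. They are carried by a rectangle with sides at
most $1/L$, on which the two coordinates differ by at least
$\sigma-2/L\geq\sigma/2$. On this rectangle $w$ is a sum of two functions of
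one variable, up to an error of at most $L^{-2}\max_{[\sigma/2,\,b-a]}f''$. The
two integrals of $w$ therefore differ by $O(|A|L^{-2})$. Summing over $A$ and
$k$, the cost of $T$ is $V+O(L^{-2})$. We conclude by taking $L$ proportional
to $K$.
\end{proof}

\end{document}
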